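\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{counterexample}{Counterexample}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Emb}{\textit{Emb}}
\newcommand{\Lab}{\textit{Lab}}
\newcommand{\cost}{\textit{cost}}

\title{Modelling Monotonic, Non-Monotonic and Relational Dependencies with Negative Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entity embeddings are often obtained by fitting a vector to the known attributes of an entity, after which further attributes are predicted using dot products. Without negative samples, the logistic version of this strategy fails on small sets of Horn rules, and it has been suggested that negative sampling does not help. We show that it removes this limitation, provided that the vocabulary contains enough \emph{spare} attributes, about which the knowledge base says nothing. We study the regularised skip-gram objective in which every attribute has a positive weight as a negative sample. Every monotonic or non-monotonic knowledge base can then be simulated on non-empty sets of its own attributes. With exponentially many spare attributes, this takes at most one dimension more than the best possible encoder with dot product labelling. With polynomially many, and with polynomial precision, the relations that can be simulated are exactly those that have polynomial-size circuits. For stratified Horn knowledge bases with $n$ attributes and $r$ rules, $n+2$ dimensions and $r+2n+3$ spare attributes suffice, whereas Hadamard pooling and order embeddings can need $2^{n^{\Omega(1)}}$ dimensions. Finally, we consider bilinear knowledge graph embeddings with spare relations, a fixed number of entities and no self-loops. The global minimisers of their loss can be made to predict a given completion of every input graph iff this completion is invariant under renaming of the entities. Our results concern the existence of attribute and relation parameters, not whether these are learned in practice.
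\end{abstract}

\section{Introduction}
Many embedding models represent an entity by a vector that is derived from its known attributes, and then use this vector to predict which other attributes the entity has. Such a model implicitly defines a consequence relation. \citet{schockaert2021} asked which consequence relations can arise in this way. He found that averaging and logistic maximum likelihood estimation, combined with dot products or distances, cannot simulate certain small sets of Horn rules. Hadamard pooling, order embeddings and a ReLU-based labelling function can simulate every propositional knowledge base, but his constructions use one dimension for each possible world. The picture that emerges is that popular models cannot reason, and that those which can may need exponentially many dimensions.

The negative result about the logistic model is of particular interest, because this model underlies both skip-gram \citep{mikolov2013} and bilinear knowledge graph embeddings. It relies on the fact that the vector fitted to two attributes is a conical combination of the vectors fitted to each of them. The same paper argues that the limitation carries over to negative sampling, since negative samples can be treated as further attributes. However, the counterexample uses entities without any negative samples, whereas skip-gram draws negative samples for every entity. To see why this matters, suppose that the vocabulary contains an unrelated word whose vector is $\mathbf{parent}+\mathbf{female}-\mathbf{mother}$. Using this word as a negative sample penalises the entity vectors $\mathbf{e}$ for which
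$\mathbf{e}\cdot\mathbf{mother} < \mathbf{e}\cdot\mathbf{parent}+\mathbf{e}\cdot\mathbf{female}$.
The word thus acts as a soft version of the rule $\textit{parent}\wedge\textit{female}\rightarrow\textit{mother}$. Moreover, the rules that are encoded in this way can be chained, because all penalties are minimised jointly.

In this paper, we determine how far this effect goes. We assume throughout that the objective is regularised, that all attributes can be drawn as negative samples, and that the vocabulary contains spare attributes, which do not occur in the knowledge base. Our main result (Theorem \ref{thmCircuit}) is that skip-gram can simulate any consequence relation that infers at least its premises, using a number of spare attributes which is linear in the size of a circuit for that relation. The predictions are correct for all word counts and non-zero sampling frequencies in a prescribed range. They also remain correct when up to $L$ spare attributes are observed, if we use $L+1$ times as many of them. At polynomial precision, the circuit bound is optimal up to a polynomial (Corollary \ref{corPoly}). We then show that exponentially many spare attributes bring the dimension to within one of the optimum (Theorem \ref{thmDim}), and that stratified Horn knowledge bases admit both a small vocabulary and a small dimension (Theorem \ref{thmHorn}). Finally, we turn to a question left open by \citet{schockaert2021}: which relational dependencies can bilinear models capture when all entity vectors are fitted together? For global minimisers, on loop-free graphs of a fixed size and with spare relations, invariance under renaming turns out to be the only restriction (Theorem \ref{thmRel}).

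Several lines of work are related. \citet{schockaert2024} derived dimension lower bounds for standard pooling operators, under a stronger requirement than the one considered here. \citet{bartunov2022} showed that pooling by optimisation is universal when the loss and the decoder are arbitrary neural networks. In our setting, the loss is fixed and the decoder is linear. Bilinear models can fit any single graph \citep{trouillon2017}, but they have severe limitations when rules have to hold throughout the vector space \citep{gutierrez2018}. This has motivated models that simulate path rules by message passing \citep{pavlovic2024}, or that impose DL-Lite axioms as explicit convex constraints \citep{lourenco2026}. We instead keep the standard model and ask what holds at the minimisers of its loss. Our proofs use some classical ideas: inference as energy minimisation \citep{pinkas1995}, linear programs for circuits and Horn rules \citep{dobkin1979,chandru1999}, and the approximation of hard constraints by exponential or logistic penalties \citep{cominetti1994,rosset2003}. What is new, to the best of our knowledge, is that the skip-gram and bilinear objectives can realise such programs without being modified, together with the resulting characterisations.

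\section{Problem Setting}\label{secSetting}
We consider a finite vocabulary $\A$ and a subset $\A_0\subseteq\A$ of $n\geq 1$ attributes, over which knowledge bases are formulated. The attributes in $\A\setminus\A_0$ are called \emph{spare}. Table \ref{tabOverview} compares our results for this setting with those for earlier strategies.

\paragraph{Consequence Operators} A \emph{consequence operator} maps each $S\subseteq\A_0$ to a set $C(S)$ with $S\subseteq C(S)\subseteq\A_0$. For instance, a propositional knowledge base $K$ induces the operator $C_K(S)=\{b\in\A_0 \mid K\models\bigwedge S\rightarrow b\}$. We extend $C$ to sets $S\subseteq \A$ by putting
\begin{align}\label{eqExtend}
C(S)=S\cup C(S\cap\A_0)
\end{align}
For $C_K$, this agrees with entailment over $\A$, except that spare attributes are not derived from inconsistent premises. A \emph{circuit} for $C$ maps the indicator vector of $S\subseteq\A_0$ to that of $C(S)$. We assume that circuits consist of binary NOR gates, which only affects their size by a constant factor.

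\paragraph{Embedding and Labelling Functions} Each attribute $a$ has a vector $\mathbf{a}\in\R^m$. Let $\sigma$ be the sigmoid function and $\ell(z)=-\log\sigma(-z)=\log(1+e^z)$. For an entity whose observed attributes form the set $S$, we define $\Emb_{\textit{ns}}(S)$ as the unique minimiser of
\begin{align}\label{eqLoss}
\mathcal{L}(\mathbf{e})=\sum_{a\in S}p_a\,\ell(-\mathbf{e}\cdot\mathbf{a})+\sum_{c\in\A}q_c\,\ell(\mathbf{e}\cdot\mathbf{c})+\kappa\|\mathbf{e}\|^2
\end{align}
where $\kappa>0$. Omitting the second sum and taking $p_a=1$ gives the sigmoid based embedding $\Emb_{\textit{sig}}$ of \citet{schockaert2021}. As in that paper, attributes are predicted by
$\Lab_{\textit{dot}}(\mathbf{e})=\{b\in\A\mid\mathbf{e}\cdot\tilde{\mathbf{b}}\geq\lambda_b\}$.
We call $\mathbf{e}\cdot\tilde{\mathbf{b}}$ the \emph{score} of $b$, and we say that the embedding is \emph{tied} if $\tilde{\mathbf{b}}=\mathbf{b}$ for all $b$.

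The \emph{standard weights} are $p_a=1$ and $q_c=k|S|P(c)$, where $k\geq 1$ is the number of negative samples per observation and $P$ is a noise distribution with full support. They yield the expected skip-gram objective \citep{levy2014}, with a regularisation term. More generally, for an integer $W\geq 2$, the weights are \emph{$W$-bounded} if all $p_a$, all $q_c$ and $\kappa$ belong to $[1/W,W]$. Such weights may depend on $S$ in an arbitrary way. For a sufficiently large $W$, they include the standard weights of every non-empty $S$. They can also reflect repeated words, or an actual draw of negative samples in which each attribute occurs at least once.

\paragraph{Bilinear Models} In the \emph{bilinear model}, the symbols in $\A$ are relations, there are $N\geq 2$ entities, and each relation $a$ has an $m\times m$ matrix $\mathbf{R}_a$. We call the pairs $(u,v)$ of distinct entities \emph{sites}. A \emph{fact} $\alpha=(a,u,v)$ consists of a relation and a site. Its score is $z_\alpha=\mathbf{e}_u^\top\mathbf{R}_a\mathbf{e}_v$ \citep{nickel2011}, and it is predicted if $z_\alpha\geq\lambda_a$. Given a set $S$ of observed facts, the matrices are kept fixed and the entity vectors are chosen to minimise
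\begin{align}\label{eqLossRel}
\sum_{\alpha\in S}p_\alpha\,\ell(-z_\alpha)+\sum_{\alpha}q_\alpha\,\ell(z_\alpha)+\kappa\sum_u\|\mathbf{e}_u\|^2
\end{align}
The second sum ranges over all facts, including those with a spare relation. Consequence operators, circuits and $W$-bounded weights are defined as before, with facts in the role of attributes. Note that the tied version of \eqref{eqLoss}, which we call the \emph{attribute model}, has the same form, with one entity, one site and linear scores. In both models, we write $\nu$ for the total number of facts, so that $\nu=|\A|$ in the attribute model.

\begin{table}[t]
\centering
\begin{tabular}{llccl}
\toprule
Embedding & Labelling & Monotonic & Non-mon. & Dimension for Horn rules\\
\midrule
$\Emb_{\textit{sig}}$ & dot product & no & no & --\\
Hadamard product & dot product & yes & yes & $2^{\Omega(n^{1/3})}$ in the worst case\\
Maximum & product order & yes & no & $2^{\Omega(n^{2/3})}$ in the worst case\\
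\midrule
$\Emb_{\textit{ns}}$ & dot product & yes & yes & at most $n+2$\\
\bottomrule
\end{tabular}
\caption{Dependencies over $n$ attributes that different strategies can simulate. The yes/no entries in the first three rows are due to \citet{schockaert2021}. The last row requires spare attributes.\label{tabOverview}}
\end{table}

\section{Monotonic Reasoning}
In Section \ref{secPrograms}, we show that negative samples can force the fitted vectors to solve a constrained optimisation problem. Section \ref{secCircuits} uses this to simulate arbitrary knowledge bases, and Section \ref{secDim} determines how many dimensions are needed. We state the results for general consequence operators, as they will be reused in Sections \ref{secNonMon} and \ref{secRel}.

\subsection{Negative Samples as Constraints}\label{secPrograms}
A \emph{configuration} $x$ assigns a point $x_u\in\R^d$ to each entity $u$. A \emph{form} $g$ is an affine function on $\R^d$ in the attribute model, and a function on $\R^d\times\R^d$ that is affine in each argument in the bilinear model. We write $g^i(x)$ for its value at site $i$. A \emph{program} consists of constraint forms $g_1,\dots,g_J$, a form $y_a$ for each $a\in\A_0$, and a non-constant affine function $f$ on $\R^d$. For the fact $\alpha$ with symbol $a$ and site $i$, we write $y_\alpha$ for $y_a^i$. Intuitively, $y_\alpha$ measures how implausible $\alpha$ is.

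A configuration is \emph{feasible} if $g_j^i(x)\leq 0$ for all $j$ and $i$. For a set $S$ of facts over $\A_0$, it is \emph{$S$-feasible} if moreover $y_\alpha(x)\leq 0$ for all $\alpha\in S$. It is \emph{$S$-optimal} if it minimises $f(x_1)$ among the $S$-feasible configurations, and we write $f_S$ for this minimum. The program \emph{computes $C$ with gap $\Lambda$} if the following conditions hold.
\begin{itemize}
\item[(A1)] The configurations with $g_j^i(x)\leq 1$ for all $j,i$ form a bounded set. In a feasible configuration, $f(x_u)$ belongs to $[0,1]$ and does not depend on $u$.
\item[(A2)] For each $S$ there is an $S$-optimal configuration. Every such configuration has $y_\alpha=0$ for $\alpha\in S$, $0<y_\alpha\leq 1$ for $\alpha\in C(S)\setminus S$, and $y_\alpha\geq\Lambda$ for $\alpha\notin C(S)$.
\item[(A3)] For each $S$ there are an $S$-optimal configuration $x^S$ and a linear map $D$ such that $y_\alpha(x^S+D(\tau))=y_\alpha(x^S)+\tau_\alpha$ for all real vectors $\tau$ and all facts $\alpha$ over $\A_0$.
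\end{itemize}
Note that (A3) follows from (A2) in the attribute model when the $y_a$ are distinct coordinates of $x$.

There are three obstacles to realising a program with negative samples: scores have no bias term, the weights are unknown, and a spare attribute stops acting as an inequality when it is observed. We deal with the first two by using homogeneous coordinates and only comparing vectors of the same scale. For the third, we split each constraint over a block of spare attributes, such that any unobserved member of the block can absorb the slack.

\begin{proposition}\label{propProgram}
Suppose that a program with $J$ constraints on $\R^d$ computes $C$ with gap $\Lambda=200\nu^2W^2$. Let the spare symbols be partitioned into $J+1$ non-empty blocks, which have to be singletons in the bilinear model. Then there are attribute vectors (resp.\ relation matrices) and thresholds, in dimension $m=d+|\A\setminus\A_0|-J$, with the following property. For every set of facts $S$ that does not contain a whole block at any site, and for all $W$-bounded weights, every minimiser of the loss predicts exactly $C(S)$. Moreover, each score differs from its threshold by at least $1$.
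\end{proposition}
\begin{proof}
Let $B_0,\dots,B_J$ be the blocks, and let $S_0$ consist of the facts of $S$ over $\A_0$. We use the constants
\[
Z=3W^2\qquad H=4\nu W^2\qquad T=3H=4\nu Z\qquad \eta=2^{-T}
\]
There is some $\rho\in(0,1)$ such that the following holds for every $S_0$ and every configuration $x$:
\begin{quote}
$(*)$ If $g_j^i(x)\leq\rho$ for all $j,i$, $y_\alpha(x)\leq\rho$ for all $\alpha\in S_0$, and $f(x_u)\leq f_{S_0}+\rho$ for some $u$, then $y_\alpha(x)\leq 2$ for $\alpha\in C(S_0)$ and $y_\alpha(x)\geq\Lambda-1$ for $\alpha\notin C(S_0)$.
\end{quote}
Indeed, by (A1), a sequence of counterexamples with $\rho\rightarrow 0$ would have a subsequence converging to an $S_0$-optimal configuration, contradicting (A2).

\emph{The embedding.} We describe each entity vector by a triple $(h,\xi,\zeta)\in\R\times\R^d\times\R^{m-d-1}$. The homogenisation $\hat g$ of a form $g$ is the linear (resp.\ bilinear) function that equals $h\,g(\xi/h)$ (resp.\ $h_uh_v\,g(\xi_u/h_u,\xi_v/h_v)$) whenever this is defined. Let $h^i$ be the homogenisation of the constant $1$ at site $i$, i.e.\ $h$ or $h_uh_v$. For a large constant $M$, we define the scores at site $i$ by
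\begin{align}
z_{a,i}&=-M\hat y_a^i && (a\in\A_0)\label{eqScoreA}\\
\textstyle\sum_{c\in B_0}z_{c,i}&=-2\nu T\,h^i\label{eqScoreB}\\
\textstyle\sum_{c\in B_j}z_{c,i}&=M(\hat g_j^i-\rho h^i) && (1\leq j\leq J)\label{eqScoreC}
\end{align}
Here, all but one of the members of each block have their own coordinate of $\zeta$ as their score, and the score of the remaining member is determined by the equation. This uses $|\A\setminus\A_0|-J-1=m-d-1$ coordinates.

Let $\hat f=h f(\xi/h)$. Since $f$ is not constant, $h$ and $\hat f$ are independent linear functions, which can be completed to a basis using $m-2$ of the coordinates of $(\xi,\zeta)$. As the actual coordinates of the entity vector, we take $\sqrt\eta\,h$, $\sqrt\eta\,\hat f$, and these $m-2$ coordinates multiplied by a small $\varepsilon>0$. The scores are linear (resp.\ bilinear) in the entity vectors, so this defines the attribute vectors (resp.\ relation matrices). We have
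\[
\|\mathbf{e}\|^2=\eta(h^2+\hat f^2)+\varepsilon^2\,\Psi(\xi,\zeta)
\]
where $\Psi\geq 0$ is a quadratic form that does not depend on $\varepsilon$.

\emph{The loss.} Up to a constant, the loss equals $E=\sum_\alpha\phi_\alpha(z_\alpha)+\kappa\sum_u\|\mathbf{e}_u\|^2$. For unobserved facts, $\phi_\alpha(z)=q_\alpha\ell(z)$. For observed facts, $\phi_\alpha(z)$ is $p_\alpha\ell(-z)+q_\alpha\ell(z)$ minus its minimum, which is attained at $z_\alpha^*=\log(p_\alpha/q_\alpha)$. All terms of $E$ are non-negative, and a minimiser exists because $\kappa>0$. If $\alpha$ is observed and $\phi_\alpha(z)\leq 1$, then $|z|/W\leq 1+2W\log 2\leq 3W$, and thus $|z|\leq Z$. In particular, $|z_\alpha^*|\leq Z$.

\emph{Reference points.} Take any numbers $h_u$ with $h_u^2\leq H$ and $1/(8\nu)\leq h^i\leq H$ for all $u$ and $i$. Also take any scores for $B_0$ that satisfy \eqref{eqScoreB} and have absolute value at most $3\nu TH$. We complete these choices to entity vectors as follows. Let $\tau_\alpha=-z_\alpha^*/(Mh^i)$ if $\alpha\in S_0$ has site $i$, and $\tau_\alpha=0$ otherwise. Put $x'=x^{S_0}+D(\tau)$ and $\xi_u=h_ux'_u$. In each block $B_j$ with $j\geq 1$, the observed members get the score $z^*_\alpha$ and the unobserved members share the remainder of \eqref{eqScoreC} equally.

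At such a reference point, every observed fact outside $B_0$ has $\phi_\alpha=0$. The unobserved facts over $\A_0$ have score $-Mh^iy_\alpha(x^{S_0})$, which tends to $-\infty$ as $M\rightarrow\infty$, by (A2). Furthermore, $x'$ tends to $x^{S_0}$. For large $M$ we therefore have $g_j^i(x')\leq\rho/2$, so that the unobserved members of $B_j$ have score at most $Z-M\rho/(16\nu^2)$. These limits are uniform in $S$, in the weights and in the choices made above. For fixed $M$, the value of $\Psi$ is uniformly bounded as well. Put $\gamma=\eta\rho^2/(128\nu^2HW)$. We can thus first fix $M\geq 8\nu Z/\rho$ and then $\varepsilon$, such that every reference point satisfies
\begin{align}\label{eqReference}
E\leq\sum_{c\in B_0}\sum_i\phi_{c,i}(z_{c,i})+\kappa\eta\sum_uh_u^2(1+f_{S_0}^2)+\gamma
\end{align}

\emph{Minimisers are almost feasible.} Consider the reference point with all $h_u=1$, in which the observed members of $B_0$ have score $z_\alpha^*$ and the others share the remainder equally. The latter have score at most $-2T+Z\leq -T$. As there are at most $\nu$ entities, \eqref{eqReference} gives $E\leq\nu W\eta+2\nu W\eta+\gamma\leq 4\nu W\eta\leq 1$.

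Now fix a minimiser. Each term of $E$ is at most $4\nu W\eta$. Hence $h_u^2\leq H$, which implies $h^i\leq H$, and the observed facts have $|z_\alpha|\leq Z$. The unobserved facts satisfy
\[
\ell(z_\alpha)\leq H2^{-3H}<\tfrac12e^{-3H/2}\leq\ell(-T/2)
\]
where we used $H\geq 32$. They thus have $z_\alpha\leq-T/2$. Every block has an unobserved member at every site, so the left-hand sides of \eqref{eqScoreB} and \eqref{eqScoreC} are at most $-T/2+\nu Z=-T/4$. From \eqref{eqScoreB} we get $h^i\geq 1/(8\nu)$, and therefore $h_u^2\geq 1/(64\nu^2H)$ for all $u$. In particular, the configuration $x_u=\xi_u/h_u$ is well-defined. From \eqref{eqScoreC} we get $g_j^i(x)<\rho$. For $\alpha\in S_0$, \eqref{eqScoreA} gives $y_\alpha(x)\leq 8\nu Z/M\leq\rho$.

\emph{Minimisers are almost optimal.} The scores of $B_0$ are at most $Z$, and at each site their sum is at least $-2\nu TH$. Their absolute values are thus at most $3\nu TH$, so there is a reference point with the same $h_u$ and the same scores for $B_0$ as our minimiser. Suppose that $f(x_u)>f_{S_0}+\rho$ for all $u$. Then $f(x_u)^2>f_{S_0}^2+\rho^2$, and at the minimiser we have
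\[
E\geq\sum_{c\in B_0}\sum_i\phi_{c,i}(z_{c,i})+\kappa\eta\sum_uh_u^2(1+f_{S_0}^2)+\frac{\eta\rho^2}{64\nu^2HW}
\]
The last term equals $2\gamma$, so this contradicts \eqref{eqReference}. All premises of $(*)$ are therefore satisfied.

\emph{The predictions.} By $(*)$ and \eqref{eqScoreA}, the facts in $C(S_0)$ have score at least $-2MH$, while the other facts over $\A_0$ have score at most $-M(\Lambda-1)/(8\nu)\leq-4MH$. We take $\lambda_a=-3MH$ for $a\in\A_0$. Spare facts have score at least $-Z$ if they are observed, and at most $-T/2\leq-4Z$ otherwise. We take $\lambda_c=-2Z$ for the spare symbols. The predicted facts are then those in \eqref{eqExtend}.
\end{proof}

\noindent In Appendix \ref{appPrecision}, we verify that for the programs used in Theorems \ref{thmCircuit} and \ref{thmHorn}, the vectors and thresholds can be chosen to be rational, with polynomially many bits.

\subsection{Modelling Arbitrary Knowledge Bases}\label{secCircuits}
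We can now prove our main result. Note that the entities may have spare attributes, and that predictions are made for the entire vocabulary.

\begin{theorem}\label{thmCircuit}
Let $C$ be a consequence operator on $n$ attributes that has a circuit with $s$ gates, and let $L\geq 0$ and $W\geq 2$ be integers. If there are at least $(L+1)(4n+3s+1)$ spare attributes, then there is a tied embedding of dimension $|\A|-3n-2s$ such that
\[
\Lab_{\textit{dot}}(\Emb_{\textit{ns}}(S))=C(S)
\]
for all $S\subseteq\A$ with at most $L$ spare attributes and for all $W$-bounded weights.
\end{theorem}
\begin{proof}
Number the nodes of the circuit as $1,\dots,n+s$ in topological order, identifying the input nodes with the attributes, and let $o(a)$ be the output node for $a$. The program has a variable $w_g$ for each node $g$ and a variable $y_a$ for each $a\in\A_0$. Its objective is $f=\sum_g9^{-g}w_g$ and its constraints are
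\begin{align*}
0&\leq w_g\leq 1 &&\text{for each node $g$}\\
w_g&\geq 1-w_i-w_j &&\text{for each gate $g=\text{NOR}(i,j)$}\\
y_a&=(1-w_a)+\Lambda(1-w_{o(a)}) &&\text{for each $a\in\A_0$}
\end{align*}
Counting each equation as two inequalities, we have $J=4n+3s$ and $d=2n+s$. Condition (A1) clearly holds.

Let $v_g$ be the value of node $g$ on input $S\subseteq\A_0$. Since $S\subseteq C(S)$, the choice $w=v$ is $S$-feasible. Now let $w$ be any $S$-feasible choice, and put $\delta_g=w_g-v_g$. For input nodes we have $\delta_a\geq 0$, because $y_a\leq 0$ forces $w_a=1$ when $a\in S$. For $g=\text{NOR}(i,j)$ we have $\delta_g\geq-|\delta_i|-|\delta_j|$: this is trivial if $v_g=0$, and it follows from the gate constraint if $v_g=1$. Hence $|\delta_g|\leq\delta_g+2|\delta_i|+2|\delta_j|$. Using $\sum_{g>i}9^{-g}\leq 9^{-i}/8$, we find
\[
\sum_g9^{-g}|\delta_g|\leq f(w)-f(v)+\frac12\sum_g9^{-g}|\delta_g|
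\]
It follows that $w=v$ is the only $S$-optimal choice. It gives $y_a=0$ on $S$, $y_a=1$ on $C(S)\setminus S$, and $y_a=\Lambda+1$ elsewhere. The program thus computes $C$ with any required gap $\Lambda$. It remains to apply Proposition \ref{propProgram}, using blocks with at least $L+1$ members each.
\end{proof}

\noindent The proof only requires that $S$ contains no whole block. The predictions are therefore correct for all but a fraction $(4n+3s+1)2^{-L-1}$ of the subsets of the entire vocabulary.

The next result, which is shown in Appendix \ref{appPoly}, says that circuit size is the right measure for the cost of a simulation. For definiteness, it uses the standard weights with uniform $P$ and $k=\kappa=1$.

\begin{corollary}\label{corPoly}
For a sequence $(C_n)$ of consequence operators on $n$ attributes, the following are equivalent.
\begin{enumerate}
\item The operators $C_n$ have circuits of polynomial size.
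\item There are embeddings of polynomial dimension, with polynomially many spare attributes and with rational parameters of polynomial bit length, such that $\Lab_{\textit{dot}}(\Emb_{\textit{ns}}(S))=C_n(S)$ for all non-empty $S\subseteq\A_0$, where all scores differ from their thresholds by at least $1$.
\end{enumerate}
\end{corollary}

\noindent In particular, any consequence operator that is realised by a polynomial-size encoder and labelling function, of whatever architecture, can be realised by skip-gram at a polynomial cost, as long as that model can be evaluated in polynomial time.

\subsection{The Number of Dimensions}\label{secDim}
Let $d(C)$ be the least $d$ for which there are vectors $\mathbf{v}_S,\mathbf{u}_b\in\R^d$ and thresholds $\lambda_b$ such that $b\in C(S)$ iff $\mathbf{v}_S\cdot\mathbf{u}_b\geq\lambda_b$, for all $S\subseteq\A_0$ and $b\in\A_0$. This differs by at most one from the sign rank \citep{paturi1986} of the corresponding matrix. No embedding function can simulate $C$ with $\Lab_{\textit{dot}}$ in fewer than $d(C)$ dimensions. We always have $d(C)\leq n$, since we can take the indicator vector of $C(S)$ as $\mathbf{v}_S$. If the weights are known and the embedding need not be tied, skip-gram comes within one dimension of this lower bound. The next result also covers $S=\emptyset$.

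\begin{theorem}\label{thmDim}
Let $C$ be a consequence operator on $n$ attributes, and suppose that there are at least $2^n$ spare attributes. For the standard weights, with any given $k$, $P$ and $\kappa$, there is an embedding of dimension $d(C)+1$ such that $\Lab_{\textit{dot}}(\Emb_{\textit{ns}}(S))=C(S)$ for all $S\subseteq\A_0$.
\end{theorem}
\begin{proof}
We use one coordinate to identify $S$, and let the negative samples interpolate the vectors $\mathbf{v}_S$ in the other coordinates. After a translation and a small decrease of the thresholds, we may assume that $\mathbf{v}_\emptyset=\mathbf{0}$ and that $\mathbf{v}_S\cdot\mathbf{u}_b\neq\lambda_b$ for all $S$ and $b$. Let $\A_0=\{a_1,\dots,a_n\}$ and $R=2^n-1$, and choose spare attributes $c_0,\dots,c_R$. Writing $\mathbf{e}=(t,\mathbf{y})\in\R\times\R^{d(C)}$, we put
\[
\mathbf{a}_i=(\gamma2^i,\mathbf{0})\qquad
\mathbf{c}_0=-\sum_{i=1}^n\frac{P(a_i)}{P(c_0)}\,\mathbf{a}_i\qquad
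\mathbf{c}_j=(\delta j,\varepsilon\mathbf{w}_j)\quad(1\leq j\leq R)
\]
Any other attributes get the zero vector. Since the loss is uniformly strongly convex, its minimiser depends continuously on $\delta$ and $\varepsilon$. For $\varepsilon=0$, it has the form $(t_S(\delta),\mathbf{0})$.

First let $\delta=\varepsilon=0$, and write $\tau_c$ for the first coordinate of $\mathbf{c}$. Then $t=t_S(0)$ satisfies
\[
2\kappa t=\sum_{a\in S}\tau_a\sigma(-\tau_at)-k|S|\sum_cP(c)\tau_c\sigma(\tau_ct)
\]
As $\gamma\rightarrow 0$, we have $t=O(\gamma)$, so each sigmoid equals $\frac12+O(\gamma^2)$. Since $\sum_cP(c)\tau_c=0$, we obtain $t_S(0)=\frac{\gamma}{4\kappa}\sum_{a_i\in S}2^i+O(\gamma^3)$. We fix $\gamma>0$ such that these numbers are positive and distinct for the $R$ non-empty sets $S$.

Next consider the $R\times R$ matrix with entries $\sigma(\delta j\,t_S(\delta))$. As $\sigma$ is not a polynomial, its Taylor series at $0$ has infinitely many non-zero coefficients. Let $\sigma_1,\dots,\sigma_R$ be the first $R$ of them, with exponents $n_1<\dots<n_R$. By the Cauchy--Binet formula, as $\delta\rightarrow 0$ the determinant of the matrix equals
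\[
\delta^{n_1+\dots+n_R}\Big(\sigma_1\cdots\sigma_R\,\det\big[t_S(0)^{n_l}\big]_{S,l}\,\det\big[j^{n_l}\big]_{j,l}+o(1)\Big)
\]
Generalised Vandermonde determinants with distinct positive nodes are non-zero, so we can fix $\delta>0$ for which the matrix is invertible. We then choose the vectors $\mathbf{w}_j$ such that, for all non-empty $S$,
\[
-\frac{k|S|}{2\kappa}\sum_{j=1}^RP(c_j)\,\sigma(\delta j\,t_S(\delta))\,\mathbf{w}_j=\mathbf{v}_S
\]
For $\varepsilon>0$, the minimiser $\mathbf{e}=(t,\mathbf{y})$ satisfies $2\kappa\mathbf{y}=-\varepsilon k|S|\sum_{j\geq 1}P(c_j)\sigma(\mathbf{e}\cdot\mathbf{c}_j)\mathbf{w}_j$. Hence $\mathbf{y}/\varepsilon\rightarrow\mathbf{v}_S$ as $\varepsilon\rightarrow 0$. This also holds for $S=\emptyset$, where $\mathbf{e}=\mathbf{0}$. For small $\varepsilon$, the vectors $\tilde{\mathbf{b}}=(0,\mathbf{u}_b/\varepsilon)$ with thresholds $\lambda_b$ therefore give the correct predictions on $\A_0$. For spare attributes, we take $\tilde{\mathbf{c}}=\mathbf{0}$ and $\lambda_c=1$.
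\end{proof}

\section{Non-Monotonic Reasoning}\label{secNonMon}
Let $\Theta=(\theta_1,\dots,\theta_l)$ be a stratified knowledge base over $\A_0$, i.e.\ a list of formulas in decreasing order of priority. Under the ranking semantics \citep{lehmann1992} used by \citet{schockaert2021}, $b$ is inferred from $S$ iff $\theta_1\wedge\dots\wedge\theta_i\wedge\bigwedge S\models b$, where $i\in\{0,\dots,l\}$ is the largest index for which this conjunction is consistent. This defines a consequence operator $C_\Theta$. Since the results above do not assume monotonicity, they all apply to $C_\Theta$. For instance, $n+1$ dimensions suffice, given $2^n$ spare attributes.

For Horn rules, we can make the dimension and the vocabulary small at the same time. We call $\Theta$ \emph{Horn} if each $\theta_i$ is a non-empty conjunction of rules $a_1\wedge\dots\wedge a_j\rightarrow b$, with $j\geq 0$ and $b\in\A_0\cup\{\bot\}$. The construction follows the idea from possibilistic logic that a conclusion should be accepted when it is better supported than $\bot$ \citep{dubois1994}.

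\begin{theorem}\label{thmHorn}
Let $\Theta$ be a stratified Horn knowledge base with $r$ rules over $n$ attributes, and let $W\geq 2$. With $r+2n+3$ spare attributes, there is a tied embedding of dimension $n+2$ such that $\Lab_{\textit{dot}}(\Emb_{\textit{ns}}(S))=C_\Theta(S)$ for all $S\subseteq\A_0$ and all $W$-bounded weights.
\end{theorem}
\begin{proof}
Add a stratum $l+1$ that consists of the rule $\top\rightarrow\bot$. Put $\Delta=(n+1)^n$, $Q=\Lambda\Delta$ and $\mu=Q\Delta$. The program has the variables $t$ and $y_a$ for $a\in\A_0$, and we write $y_\bot$ for the constant $Q$. The constraints are $0\leq y_a\leq Q$, $t\leq 1$ and, for each rule $a_1\wedge\dots\wedge a_j\rightarrow b$ in stratum $i$,
\[
y_b\leq y_{a_1}+\dots+y_{a_j}+\mu^it
\]
Thus $d=n+1$ and $J=r+2n+2$. The added rule forces $t>0$. We first minimise $t$ and then, subject to this, maximise $\sum_ay_a$. As there are finitely many sets $S$, and each $S$-feasible polytope has finitely many vertices, this is achieved by the single objective $f=\frac12\big(t+\delta\sum_a(Q-y_a)\big)$ for a sufficiently small $\delta\in(0,\frac{1}{nQ}]$. Then (A1) holds.

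Fix $S$, and give the rules of stratum $i$ the weight $\mu^i$. For $b\in\A_0\cup\{\bot\}$, let $\cost(b)$ be the least total weight of the rule applications in a derivation tree for $b$ from $S$, or $\infty$ if there is none. By induction on derivations, every $S$-feasible point satisfies $y_b\leq t\cdot\cost(b)$. In particular, $t\geq t^*=Q/\cost(\bot)$, where $t^*\leq Q/\mu\leq 1$. Conversely, the point with $t=t^*$ and
\[
y_b=\min(Q,\,t^*\cost(b))
\]
is $S$-feasible, because the cost of the head of a rule is at most the weight of the rule plus the costs of its premises. This point is therefore the only $S$-optimal one. It has $y_b=0$ iff $b\in S$.

Let $i$ be the largest index for which the first $i$ strata are consistent with $S$. Anything that is derivable from a set of rules has a derivation in which no attribute is repeated along a branch, and such a derivation has at most $1+n+\dots+n^n\leq\Delta$ rule applications. Hence $\mu^{i+1}\leq\cost(\bot)\leq\Delta\mu^{i+1}$. If $b\in C_\Theta(S)$, then $b$ is derivable from the first $i$ strata, so $\cost(b)\leq\Delta\mu^i$ and $y_b\leq Q\Delta/\mu=1$. Otherwise $\cost(b)\geq\mu^{i+1}$, and $y_b\geq Q/\Delta=\Lambda$. This shows (A2), and we can apply Proposition \ref{propProgram} with singleton blocks.
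\end{proof}

\noindent Taking $l=1$ covers monotonic Horn knowledge bases, after replacing each rule with head $\bot$ by $n$ rules, one for each head in $\A_0$. In contrast, two of the strategies that \citet{schockaert2021} proved to be universal for monotonic reasoning need a superpolynomial dimension on such knowledge bases. Spare attributes do not help them, since these strategies only pool the observed attributes.

\begin{counterexample}
Let $K$ consist of the rules $a_{ij}\wedge b_{ij}\rightarrow o_i$, for $1\leq i\leq t$ and $1\leq j\leq t^2$, and the rule $o_1\wedge\dots\wedge o_t\rightarrow x$. It has $n=\Theta(t^3)$ attributes and $t^3+1$ rules.

Suppose that $K$ is simulated in dimension $m$ by Hadamard pooling with $\Lab_{\textit{dot}}$. Consider the bodies $X\cup Y$, where $X$ is a set of attributes $a_{ij}$ and $Y$ is a set of attributes $b_{ij}$. The score of $x$ is bilinear in the Hadamard products for $X$ and for $Y$, so these scores form a matrix of rank at most $m$. After subtracting a number just below $\lambda_x$, and adjusting the entry for the empty body if needed, we obtain a matrix of rank at most $m+2$ whose signs represent $\bigwedge_{i\leq t}\bigvee_{j\leq t^2}(a_{ij}\wedge b_{ij})$. \citet{razborov2010} proved that every such matrix has rank $2^{\Omega(t)}$.

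Now suppose that $K$ is simulated by order embeddings \citep{vendrov2016}, where $x$ is predicted iff $\mathbf{x}$ is bounded in each coordinate by the maximum of the observed vectors. Consider the $2^{t^2}$ bodies that consist of $o_2,\dots,o_t$ and exactly one of $a_{1j},b_{1j}$ for each $j$. None of them entails $x$, so for each of them the bound fails in some coordinate. If it failed in the same coordinate for two of them, it would also fail for their union, which does entail $x$. Hence $m\geq 2^{t^2}$.
\end{counterexample}

\section{Relational Reasoning}\label{secRel}
We now turn to the bilinear model. A \emph{graph} is a set of facts over the $n$ relations in $\A_0$; recall that facts link distinct entities. Given $W$, we say that a consequence operator $C$ on graphs is \emph{captured} if there are spare relations, matrices and thresholds such that, for every graph $G$ and all $W$-bounded weights, every global minimiser of \eqref{eqLossRel} for $S=G$ predicts exactly $C(G)$. Note that the matrices have to be the same for all graphs, and that the entities carry no identifiers. We call $C$ \emph{invariant} if $C(\pi G)=\pi C(G)$ for every permutation $\pi$ of the entities.

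\begin{theorem}\label{thmRel}
Fix $N\geq 2$ and $W\geq 2$. A consequence operator $C$ on graphs with $N$ entities is captured iff it is invariant. If it is invariant and has a circuit with $s$ gates, then $O(nN^2+s)$ dimensions and $O(nN^2+s)$ spare relations suffice.
\end{theorem}
\begin{proof}
If all weights are $1$, permuting the entity vectors turns a minimiser for $G$ into a minimiser for $\pi G$. Captured operators are thus invariant.

For the converse, we define a program in which the entities choose distinct names and agree on a run of the circuit. The point $x_u$ consists of a vector $\iota_u\in\R^N$, a variable $w_{u,g}$ for each node $g$ of the circuit, and a variable $t_{u,a,j}$ for each $a\in\A_0$ and $j\leq N$. For $i\neq j$, let $\textit{in}(a,i,j)$ and $\textit{out}(a,i,j)$ be the input and output nodes for the fact $(a,i,j)$, and put
\[
v_{a,i,j}(w)=(1-w_{\textit{in}(a,i,j)})+\Lambda(1-w_{\textit{out}(a,i,j)})
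\]
The constraints at site $(u,u')$ are the following, for all nodes $g$, all gates $g=\text{NOR}(g_1,g_2)$, all $a\in\A_0$ and all $i\neq j$:
\begin{gather}
\iota_u\geq\mathbf{0}\qquad\textstyle\sum_j\iota_{u,j}=1\qquad\iota_u\cdot\iota_{u'}\leq 0\label{eqNames}\\
0\leq w_{u,g}\leq 1\qquad w_{u,g}(1-w_{u',g})\leq 0\label{eqAgree}\\
1-w_{u,g_1}-w_{u,g_2}\leq w_{u,g}\leq\min(1-w_{u,g_1},\,1-w_{u,g_2})\label{eqGates}\\
0\leq t_{u,a,j}\leq\Lambda+1\qquad|t_{u,a,j}-v_{a,i,j}(w_u)|\leq(\Lambda+1)(1-\iota_{u,i})\label{eqRows}
\end{gather}
These amount to $O(nN^2+s)$ inequalities, each affine in $x_u$ and in $x_{u'}$. We put $y_{(a,u,u')}=\sum_jt_{u,a,j}\,\iota_{u',j}$, and we let $f(x_u)$ be the average of $w_{u,g}$ over the input nodes $g$.

Consider a feasible configuration. By \eqref{eqNames}, the $N$ vectors $\iota_u$ have disjoint non-empty supports in $\{1,\dots,N\}$. Hence there is a permutation $\pi$ such that $\iota_u$ is the unit vector with index $\pi(u)$. By \eqref{eqAgree}, if $w_{u,g}>0$ then $w_{u',g}=1$ for all $u'\neq u$, which in turn gives $w_{u,g}=1$. All entities thus share the same Boolean vector $w$. By \eqref{eqGates}, this vector is the run of the circuit on some graph $G'$. By \eqref{eqRows}, we have $t_{u,a,j}=v_{a,\pi(u),j}(w)$ for $j\neq\pi(u)$. Therefore
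\[
y_\alpha=\begin{cases}0&\text{if $\pi\alpha\in G'$}\\1&\text{if $\pi\alpha\in C(G')\setminus G'$}\\\Lambda+1&\text{otherwise}\end{cases}
\]
Conversely, every pair $(\pi,G')$ arises from a feasible configuration. Since all variables are bounded by the constraints, (A1) holds. A feasible configuration is $G$-feasible iff $\pi G\subseteq G'$. As $f$ is proportional to $|G'|$, it is $G$-optimal iff $G'=\pi G$. In that case $C(G')=\pi C(G)$ by invariance, which gives (A2). Finally, adding $\tau_{(a,u,u')}$ to $t_{u,a,\pi(u')}$ changes $y_{(a,u,u')}$ by that amount and leaves the other $y_\alpha$ unchanged, which gives (A3). The result now follows from Proposition \ref{propProgram}.
\end{proof}

\noindent For example, consider a fixed Datalog program without constants, and let $C(G)$ contain the facts between distinct entities that follow from $G$ and this program. Then $C$ is invariant and has circuits of size polynomial in $N$. It can thus be captured with polynomially many dimensions and spare relations, even if the rules are recursive. This does not contradict the limitations found by \citet{gutierrez2018}, as the rules only have to hold for the vectors that minimise the loss.

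\section{Concluding Remarks}
The known limitations of logistic embeddings are not limitations of the objective that is used with negative sampling. Given enough spare attributes, that objective can simulate every monotonic and non-monotonic knowledge base, either with a nearly optimal dimension or with a vocabulary that matches circuit size up to a polynomial. For Horn rules, the dimension and the vocabulary can both be linear. This suggests that negative samples deserve attention as a mechanism for inference, beyond their role in training.

Several questions remain open. Our vectors and matrices are constructed by hand, and we have not shown that training on natural data would produce them. The constructions also involve very different scales. In Theorems \ref{thmCircuit} and \ref{thmHorn}, the parameters have polynomially many bits but can be exponentially large, and the thresholds are far below $0$, so the scores should not be read as calibrated probabilities. We do not know what can be achieved with polynomially bounded parameters, or when arbitrary sets of spare attributes may be observed. Finally, Theorem \ref{thmRel} concerns global minimisers of a non-convex loss, for a fixed number of entities. It would be interesting to know which relational dependencies can be captured when the entity vectors are found by local updates.

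\appendix
\section{Precision of the Parameters}\label{appPrecision}
Consider the attribute model, and a rational program of bit length $\beta$ in which the $y_a$ are distinct variables. We show that the parameters in Proposition \ref{propProgram} can be chosen to be rational, with bit length polynomial in $\beta$, $\nu$ and $W$. We write $\textit{poly}$ for any such polynomial.

We use two standard facts about rational systems of linear inequalities \citep[Chapter 10]{schrijver1986}. First, the bit length of a vertex is polynomial in that of the system. Second, if the system is solvable and a point violates each inequality by at most $\rho$, then there is a solution within distance $2^{b}\rho$ of that point, where $b$ is polynomial in the bit length of the system.

By the first fact, $f_S$ has polynomial bit length. Applying the second fact to the system that defines the $S$-optimal configurations shows that $(*)$ holds for $\rho=2^{-\textit{poly}}$. We choose $x^S$ to be a vertex, so that each positive $y_\alpha(x^S)$ is at least $2^{-\textit{poly}}$, and we let $D$ shift the coordinates $y_a$. The numbers $\sqrt\eta=2^{-6\nu W^2}$ and $\gamma$ are rational and have polynomial bit length. At a reference point, $\|x'-x^{S_0}\|\leq 2^{\textit{poly}}/M$. For $M\geq 2^{\textit{poly}}$, the terms that are absorbed by $\gamma$ in \eqref{eqReference} therefore add up to at most
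\[
2^{\textit{poly}}\Big(M^{-1}+\exp(-M2^{-\textit{poly}})+\varepsilon^2M^2\Big)
\]
Thus $M$ and $1/\varepsilon$ can be taken to be powers of two with polynomially bounded exponents. The attribute vectors are obtained from \eqref{eqScoreA}--\eqref{eqScoreC} by a rational change of basis of polynomial bit length, and the thresholds are integers of polynomial bit length.

The program in Theorem \ref{thmCircuit} clearly has bit length polynomial in $\nu$ and $W$. The same holds for Theorem \ref{thmHorn}: by the first fact, distinct values of $t$ at vertices differ by at least $2^{-\textit{poly}}$, so we can take $\delta=2^{-\textit{poly}}$.

\section{Proof of Corollary \ref{corPoly}}\label{appPoly}
Suppose that the first statement holds. We apply Theorem \ref{thmCircuit} with $L=0$, with exactly $4n+3s+1$ spare attributes and with $W=|\A|$. For non-empty $S$, the weights $p_a=\kappa=1$ and $q_c=|S|/|\A|$ are $W$-bounded. The separation of the scores from the thresholds follows from Proposition \ref{propProgram}, and the bit length is polynomial by Appendix \ref{appPrecision}.

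Conversely, suppose that the second statement holds, and let $\mathbf{e}^*=\Emb_{\textit{ns}}(S)$. We have $\|\mathbf{e}^*\|^2\leq\mathcal{L}(\mathbf{0})\leq 2|\A|$. The function $\mathcal{L}$ is convex, and it can be evaluated to any number of bits in time polynomial in that number and in the size of the input. For any $j$, the ellipsoid method \citep[Section 4.3]{gls1988} therefore finds a rational vector $\mathbf{e}$ with $\mathcal{L}(\mathbf{e})\leq\mathcal{L}(\mathbf{e}^*)+2^{-j}$, in time polynomial in $j$ and in the size of the embedding. By strong convexity, $\|\mathbf{e}-\mathbf{e}^*\|^2\leq 2^{-j}$. For a polynomially large $j$, all scores of $\mathbf{e}$ thus differ from those of $\mathbf{e}^*$ by less than $1$, which means that $\Lab_{\textit{dot}}(\mathbf{e})=C_n(S)$. Hard-wiring the embedding and the set $C_n(\emptyset)$ into this algorithm gives circuits of polynomial size. \qed

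\end{document}
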